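# Weak-to-Strong Generalization Without a Probability Floor: The Exact Cost of Finite Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization, a strong student learns from a weak teacher and is judged against the ground truth. Existing finite-sample guarantees on its gain in KL risk have remainders of order $\sqrt\varepsilon+n^{-1/2}$, where $\varepsilon$ is the approximation error and $n$ is the number of weak labels. Their constants diverge unless all predicted probabilities are bounded away from zero. We remove this floor and improve both rates. For every strong class of affine dimension $D$ and every teacher, the cross-entropy posterior mean has expected error at most the teacher's error plus $\varepsilon+D/(n+1)$, minus a disagreement term. The term $D/(n+1)$ is asymptotically optimal for every class, including its constant. We also give floor-free high-probability bounds, one of which covers non-convex networks, and a floor-free bound whose gain can be measured without true labels. Finally, we show that a previously stated calibration bound fails, and we prove a replacement.

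## 1 Introduction

Aligning a model requires supervision, and the available supervisor may be less capable than the model. Burns et al. (2023) observed that a strong pre-trained model fine-tuned on a weak model's labels often surpasses that model. They called this Weak-to-Strong Generalization (W2SG).

Yao et al. (2025a) analyze W2SG under the KL risk $d$. For a ground truth $F^\star$, teacher $F_w$ and student $F_{sw}$, their Theorem 4.1 bounds $|d(F^\star,F_{sw})-d(F^\star,F_w)|$ by a constant times the square root of the teacher–student disagreement. This leaves open which model is better. For reverse KL training on a convex class of complexity $\mathcal C$, their Theorem 5.2 gives, with probability $1-\delta$,
$$
d(F^\star,\hat F_{sw})\le d(F^\star,F_w)-d(\hat F_{sw},F_w)+O(\sqrt\varepsilon)+O\Big(\sqrt{\tfrac{\mathcal C+\log(1/\delta)}{n}}\Big).\tag{1}
$$
The constants in both results diverge as the smallest predicted probability $\gamma$ tends to zero. Confident teachers and large label sets are therefore poorly covered, although a teacher that nearly rules out the correct label is exactly the case of concern. This suggests a question: *How many weak labels does a student need to be safe against every teacher, and is ordinary cross-entropy enough?*

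We show that cross-entropy is enough and determine the cost of a finite sample. Our main result (Theorem 4.2) is
$$
\mathbb E\,d(F^\star,\hat F)\le d(F^\star,F_w)-\mathbb E\Big(\sqrt{m(\hat F)}-\sqrt\varepsilon\Big)_+^2+\varepsilon+\frac{D}{n+1},
$$
where $m$ measures disagreement with the teacher. The bound involves neither $\gamma$ nor the number of classes, and it uses only one sampled label per input. For every class, the best possible remainder in the realizable case is $(1+o(1))D/n$ (Theorem 4.3). For classes of large or infinite dimension, a second student attains a floor-free $n^{-1/2}$ rate, up to logarithms (Theorem 4.4).

The quantity $m$ averages over the true labels. In Section 5 we replace it by a label-free disagreement that locally equals the one in (1), again with no floor and with remainder $O(D/n)$. We also obtain the rate $D/n$ for the exact disagreement in (1) when there is a floor, and we show that a floor is then necessary.

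## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024) proved that gain is at least disagreement for squared loss on a convex class containing the truth. Mulgund and Pabbaraju (2025) and Yao et al. (2025a,b) extended this to reverse KL training, and Yao et al. (2025b) state (1) for classification. In these results the realizable population case needs no floor, but the remainders in (1) do. For forward KL training, Yao et al. (2025a, Corollaries B.1–B.2) need a sign condition on a weighted Itakura–Saito divergence, and they bound the reversed risk $d(F_{sw},F^\star)$. Yao et al. (2025c) treat $f$-divergences. Xu et al. (2026) remove convexity, with a residual given by the student's distance from a posterior-mean teacher. To our knowledge, no earlier result gives a floor-free finite-sample guarantee or a matching lower bound.

**Information projections.** The population inequality (4) below is classical. It is the optimality condition for log-optimal portfolios (Bell and Cover, 1980) and reverse information projections (Li, 1999), and it underlies e-values (Grünwald et al., 2024; Lardy et al., 2023). We prove a finite-sample form of it and convert it into a W2SG guarantee.

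**Density estimation and portfolios.** Our main student is the Bayes predictive distribution, or equivalently the last iterate of Cover's (1991) universal portfolio. Its analysis combines the shrinking argument of Blum and Kalai (1999) with leave-one-out symmetry (Forster and Warmuth, 2002). On the full simplex, our key lemma reduces to the known $\chi^2$ calculation for Laplace's rule (Kamath et al., 2015).

Compton et al. (2026) obtain optimal KL rates for mixture estimation without bounded ratios. Bounds of that kind control $d(F_w,\hat F)$, which does not suffice here. If the teacher gives a label probability $\eta$, lowering it to $\eta e^{-1/\sqrt\eta}$ costs at most $\sqrt\eta$ under the teacher. It costs $1/\sqrt\eta$ if that label is the true one.

## 3 Preliminaries

### 3.1 Classification and Density Models

Inputs have law $\mathcal P$ and labels lie in $\{1,\dots,k\}$. A *model* is a measurable function $F(x,y)>0$ with $\sum_yF(x,y)=1$. Models that agree almost everywhere are identified. The ground truth $F^\star$ is the conditional law of the true label and may have zero entries. Write
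$$
\langle g\rangle=\mathbb E_{x\sim\mathcal P}\sum_y g(x,y),\qquad d(F,G)=\Big\langle F\log\frac FG\Big\rangle .
$$
A model has *floor* $\gamma$ if all its entries are at least $\gamma$. We assume no floor unless we say so.

The proofs of Theorems 4.1, 4.2, 4.3(a) and 5.1 are unchanged if the sum over $y$ is an integral against a $\sigma$-finite measure. With a single input, $d$ is then the output distribution divergence of Yao et al. (2025a), and a weak label is a draw from the teacher's density.

### 3.2 Weak-to-Strong Generalization

Let $V=\{f\circ h_s:f\in\mathcal F_s\}$ be the class of strong models built on a representation $h_s$. Let $K$ be its convex hull and $D$ its affine dimension, and put
$$\varepsilon=\inf_{S\in K}d(F^\star,S).$$
Under the convexity assumption of earlier work, $K=V$. Linear heads on $\mathbb R^{d_s}$ have $D\le kd_s$, and mixtures of $M$ fixed models have $D\le M-1$.

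The teacher $F_w$ is an arbitrary model. We assume only that $d(F^\star,F_w)$ and $\varepsilon$ are finite. A *weak sample* consists of $n\ge1$ independent pairs with $x_i\sim\mathcal P$ and $y_i\sim F_w(x_i,\cdot)$. A learner that sees the soft labels $F_w(x_i,\cdot)$ can generate such a sample itself. The teacher is unavailable at test time.

Let $\psi(u)=|\log u|-1+e^{-|\log u|}$. This function is positive for $u\neq1$ and behaves like $\frac12\log^2u$ near $1$. Define the *disagreement* and the *certified gain* of a model $F$ by
$$
m(F)=\big\langle F^\star\,\psi(F_w/F)\big\rangle,\qquad \Gamma(F)=\big(\sqrt{m(F)}-\sqrt\varepsilon\big)_+^2-\varepsilon .
$$
Equivalently, $\Gamma=\sup_{0<\lambda\le1}[(1-\lambda)m-\varepsilon/\lambda]$. Thus $\Gamma=m$ when $\varepsilon=0$, and always $\Gamma\ge\max\{-\varepsilon,\ m/2-2\varepsilon\}$.

## 4 Universal Results Without a Floor

### 4.1 Generalization Error Bounds

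We begin with the population problem.

**Theorem 4.1** (Proved in Appendix A.2). *Every model $F$ satisfies*
$$|d(F^\star,F)-d(F^\star,F_w)|\le m(F)+\sqrt{2m(F)}.\tag2$$
*If $F_{sw}$ minimizes the forward loss $d(F_w,\cdot)$ over $K$, with finite value, then*
$$d(F^\star,F_{sw})\le d(F^\star,F_w)-\Gamma(F_{sw}).\tag3$$

**Remark.** If $F$ and $F_w$ have floor $\gamma$, then $m(F)\le\min\{d(F_w,F)/\gamma,\ d(F,F_w)/\gamma,\ \log(1/\gamma)\}$. So the elementary bound (2) contains Theorem 4.1 of Yao et al. (2025a), with constant $(\sqrt2+\sqrt{\log(1/\gamma)})/\sqrt\gamma$ in place of $(\sqrt2/\gamma)\log(1/\gamma)$. For binary labels, with no floor, $m(F)\ge\frac12\mathbb E_x(F(x,1)-F_w(x,1))^2$.

Inequality (3) supplies the sign that (2) leaves open. *The cross-entropy student is never worse than its teacher by more than $\varepsilon$, and it is strictly better once $m>4\varepsilon$.* No Itakura–Saito condition is needed. The reason is the optimality condition
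$$Z_S(F_{sw})\le1\quad\text{for all }S\in K,\qquad\text{where } Z_S(F)=\langle SF_w/F\rangle.\tag4$$

Empirical risk minimization on a weak sample does not inherit this guarantee. Take one input, two labels, uniform $F^\star=F_w$, and the class of all models with floor $\gamma$. With probability $2^{1-n}$ all labels agree, so the minimizer's expected error diverges as $\gamma\to0$.

We therefore average. For $D<\infty$, let $\mathrm dF$ be Lebesgue measure on the affine hull of $K$, and define
$$
\hat F=\frac{\int_KF\,\prod_{i=1}^nF(x_i,y_i)\,\mathrm dF}{\int_K\prod_{i=1}^nF(x_i,y_i)\,\mathrm dF}\ \in K.\tag5
$$
Each model is weighted by the exponential of minus its total cross-entropy. There is no tuning parameter.

**Theorem 4.2** (Main result; proved in Appendix A.3). *Let $D<\infty$.*

*(a) The student (5) satisfies*
$$\mathbb E\big[d(F^\star,\hat F)+\Gamma(\hat F)\big]\le d(F^\star,F_w)+\frac D{n+1}.$$

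*(b) Let $D\ge1$, $\delta\in(0,1)$ and $J=\lceil\sqrt{n\log(1/\delta)/D}\,\rceil$. Let $\bar F$ be the average of the students (5) computed on $J$ disjoint blocks of size $\lfloor n/J\rfloor$. With probability at least $1-\delta$,*
$$d(F^\star,\bar F)+\Gamma(\bar F)\le d(F^\star,F_w)+e^r-1,\qquad r=2\sqrt{\frac{D\log(1/\delta)}n}+\frac Dn .$$

In the realizable case, $D/\eta$ weak labels therefore bring the student within $\eta$ of *any* teacher in expectation, however confidently wrong that teacher is. Any disagreement is then a gain.

### 4.2 Optimality

A *learner* is any randomized map from a weak sample to a model. It may know $\mathcal P$ and $V$, and its output need not lie in $K$. The best possible remainder in the realizable case is
$$
R_n(V)=\inf_{\text{learner}}\ \sup_{F_w,\ F^\star\in V}\ \mathbb E\big[d(F^\star,\hat F)+m(\hat F)-d(F^\star,F_w)\big].
$$

**Theorem 4.3** (Proved in Appendix A.4).

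*(a) For every $\mathcal P$ and every nonempty class $V$, including those with $D=\infty$,*
$$\lim_{n\to\infty}nR_n(V)=D.$$
*If $m(\hat F)$ is deleted from the definition of $R_n$, the lower limit is still at least $D/2$.*

*(b) Let $V$ consist of all models on one input and $k=D+1\ge2$ labels. Let $\delta\le k^{-4}$ and $n\ge D\log(1/\delta)$. For every learner there are $F_w$ and $F^\star$ with $\varepsilon=0$ such that, with probability greater than $\delta$,*
$$d(F^\star,\hat F)-d(F^\star,F_w)\ge\tfrac13\sqrt{D\log(1/\delta)/n}.$$

Part (a) holds class by class: *with sampled labels, the rate $1/n$ is attainable exactly when the affine dimension is finite.* Part (b) shows that Theorem 4.2(b) is optimal up to a constant in the stated range.

### 4.3 Classes of Large or Infinite Dimension

Softmax heads and networks usually have large or infinite affine dimension. For them we use multiplicative weights with uniform mixing, in the spirit of Helmbold et al. (1998) and Orseau et al. (2017).

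Let $V=\{G_1,\dots,G_M\}$ and $0<\eta<1/k$. Starting from $w_1(j)=1/M$, set
$$
F_t=\eta+(1-k\eta)\frac{\sum_jw_t(j)G_j}{\sum_jw_t(j)},\qquad
w_{t+1}(j)=\frac{w_t(j)}{1-\eta\,G_j(x_t,y_t)/F_t(x_t,y_t)} .
$$
The student is $\bar F=\frac1n\sum_{t\le n}F_t$.

**Theorem 4.4** (Proved in Appendix A.5). *Let $r=\sqrt{k\log(M/\delta)/n}$ and $k\eta=r/(1+r)$. With probability at least $1-\delta$,*
$$d(F^\star,\bar F)+\Gamma(\bar F)\le d(F^\star,F_w)+2r+r^2 .$$

**Remark.** Suppose the logits of a softmax network are $\Lambda$-Lipschitz, in sup norms, in a parameter from $[0,1]^W$. A grid of $\lceil\Lambda n\rceil^W$ points approximates all log-probabilities within $1/n$. Restricting to this grid raises $\varepsilon$ by at most $1/n$, and the theorem applies with $\log M=W\log\lceil\Lambda n\rceil$.

### 4.4 Calibration Error Bound

With true label $Y\sim F^\star(x,\cdot)$, the marginal calibration error is
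$$\mathrm{MCE}(F)=\sum_y\mathbb E_x\big|F(x,y)-\mathbb P(Y=y\mid F(x,y))\big|.$$
Yao et al. (2025a, Theorem 4.2) state that $|\mathrm{MCE}(F_{sw})-\mathrm{MCE}(F_w)|\le2\sqrt{1-e^{-d(F_w,F_{sw})}}$. Their proof replaces conditioning on the prediction by conditioning on $x$. Calibration errors of this type are known to be discontinuous (Błasiok et al., 2023), and the bound fails even for the exact student in a realizable convex class.

**Proposition 4.5** (Proved in Appendix A.6).

*(a) For each $t\in(0,1)$ there is a binary problem with $V$ convex and $F^\star\in V$ such that*
$$\mathrm{MCE}(F_w)=0,\qquad d(F_w,F_{sw})\le t^2/4,\qquad \mathrm{MCE}(F_{sw})=(1-t^2)/2.$$

*(b) The student (5) satisfies*
$$\mathbb E\,\mathrm{MCE}(\hat F)\le2\sqrt{1-\exp\big(-d(F^\star,F_w)-\varepsilon-\tfrac D{n+1}\big)}.$$

A teacher with small risk thus ensures a calibrated student, whereas a calibrated teacher does not.

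## 5 Results Beyond Cross-Entropy

The gain in (1) can be estimated without true labels. We now obtain this property too, using the teacher's probabilities on the training inputs.

### 5.1 Upper Bound (No Floor)

Define
$$\Delta(F,F_w)=\frac32\Big\langle\frac{(F-F_w)^2}{F+2F_w}\Big\rangle .$$
This is the intermediate quantity in a classical proof of Pinsker's inequality:
$$\tfrac12\langle|F-F_w|\rangle^2\le\Delta(F,F_w)\le d(F,F_w).$$
As functions of the ratio $F_w/F$, the generators of $\Delta$ and $d$ agree to third order at $1$.

Fix $c\in[0,1]$. Independently of each other and of the sample, draw $\tau_i=2$ with probability $27c/(4+24c)$, and $\tau_i=0$ otherwise. Let $\hat F_c$ be (5) with each factor $F(x_i,y_i)$ replaced by $F(x_i,y_i)+\tau_iF_w(x_i,y_i)$. The resulting loss mixes cross-entropy with a skew divergence (Lee, 1999).

**Theorem 5.1** (Proved in Appendix A.7). *For $D<\infty$ and $c<1$,*
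$$
\mathbb E\big[d(F^\star,\hat F_c)+c\,\Delta(\hat F_c,F_w)\big]\le d(F^\star,F_w)+\frac{1+c}{1-c}\,\varepsilon+\frac{(1+6c)D}{n+1}.
$$
*If $F^\star\in K$, this also holds for $c=1$, with the $\varepsilon$ term omitted.*

### 5.2 Upper Bound (With a Floor)

For the estimator and the disagreement term of (1) themselves, the fast rate holds in expectation, but some dependence on $\gamma$ is unavoidable.

**Theorem 5.2** (Proved in Appendix A.8).

*(a) Let $K$ be closed with $D<\infty$, and let $F_w$ and all models in $K$ have floor $\gamma$. Put $B=\log(1/\gamma)$. The empirical reverse KL minimizer $\hat F_{sw}$ over $K$ satisfies*
$$\mathbb E\big[d(F^\star,\hat F_{sw})+d(\hat F_{sw},F_w)\big]\le d(F^\star,F_w)+B\sqrt{2\varepsilon}+\frac{2kBD}{\gamma(n+1)}.$$

*(b) Let $n\ge D\ge1$ and $\gamma<1/4$, and let $H$ be the binary entropy. There are an input law and a convex binary class $V$, of dimension $D$ and floor $\gamma$, on which every learner, even one that sees soft labels, has*
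$$
\sup_{F^\star=F_w\in V}\mathbb E\,d(F^\star,\hat F)\ge\frac{D(\log2-H(\gamma))}{e(n+1)},\qquad
\sup_{F^\star=F_w\in V}\mathbb E\,d(\hat F,F_w)\ge\frac{D\log\frac1{4\gamma}}{2e(n+1)} .
$$

By the first bound in (b), soft labels do not improve the worst-case order $D/n$. By the second, no floor-free bound in expectation can keep a positive multiple of $d(\hat F,F_w)$ as its gain. A substitute such as $m$ or $\Delta$ is necessary.

## 6 Conclusion

Cross-entropy supervision provably yields W2SG without any lower bound on predicted probabilities. Relative to the teacher, misspecification costs at most $\varepsilon$, and a finite sample costs at most $D/(n+1)$ in expectation. The sampling cost is asymptotically exact for every class.

## Limitations

The rate $D/n$ holds in expectation, and Theorem 4.3(b) rules it out with high probability in general. Our floor-free students are averages of models, and we make no claim about computing them efficiently for large networks. The exact constant in Theorem 4.3(a) concerns sampled labels. For soft labels we prove only the worst-case order. We report no experiments.

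# Appendix

## A Main Proof

### A.1 Two Lemmas

Let $\varphi(u)=u-1-\log u$. Then $\psi(u)=\varphi(\min\{u,1/u\})$ and $d(F,G)=\langle F\varphi(G/F)\rangle$. For a model $F$, write $u=F_w/F$. Since $d(F^\star,F_w)<\infty$,
$$d(F^\star,F)-d(F^\star,F_w)=\langle F^\star\log u\rangle\in(-\infty,\infty].\tag6$$
For $g>0$ and $d(F^\star,S)<\infty$, Jensen's inequality applied to $\langle F^\star\log(Sg/F^\star)\rangle$ gives the Donsker–Varadhan bound
$$\langle F^\star\log g\rangle\le d(F^\star,S)+\log\langle Sg\rangle.\tag7$$

The first lemma converts control of $Z_S$ into a W2SG guarantee.

**Lemma A.1.** *Let $F$ be a random model and $\rho\ge0$.*

*(i) If $\mathbb EZ_S(F)\le1+\rho$ for each $S\in K$, then $\mathbb E[d(F^\star,F)+\Gamma(F)]\le d(F^\star,F_w)+\rho$.*

*(ii) If $\mathbb P(Z_S(F)\le1+\rho)\ge1-\delta$ for each $S\in K$, then $d(F^\star,F)+\Gamma(F)\le d(F^\star,F_w)+\rho$ with probability at least $1-\delta$.*

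*Proof.* We first show that, for $u>0$ and $\lambda\in[0,1]$,
$$\log(1-\lambda+\lambda u)-\lambda\log u\ge\lambda(1-\lambda)\psi(u).\tag8$$
Both sides are invariant under $(u,\lambda)\mapsto(1/u,1-\lambda)$, so assume $u=1-v$ with $0\le v<1$. The left side is $\sum_{j\ge2}(\lambda-\lambda^j)v^j/j$, while $\psi(u)=\sum_{j\ge2}v^j/j$. This proves (8).

Now apply (7) to $g=1-\lambda+\lambda u$. By (6), (8) and $\log(1+z)\le z$, for $0<\lambda\le1$,
$$d(F^\star,F)+(1-\lambda)m(F)-\frac{d(F^\star,S)}\lambda\le d(F^\star,F_w)+Z_S(F)-1.\tag9$$
Choose $S_j\in K$ with $\varepsilon_j=d(F^\star,S_j)$ finite and decreasing to $\varepsilon$. Let $\Gamma_j$ be $\Gamma$ with $\varepsilon_j$ in place of $\varepsilon$, so that $-\varepsilon_1\le\Gamma_j\uparrow\Gamma$. Taking the supremum over $\lambda$ in (9) gives
$$d(F^\star,F)+\Gamma_j(F)\le d(F^\star,F_w)+Z_{S_j}(F)-1.$$
Part (i) follows by monotone convergence. For (ii), the event that $Z_{S_j}(F)\le1+\rho$ for infinitely many $j$ has probability at least $1-\delta$. On it, pass to the limit along those $j$. ∎

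The second lemma is the finite-sample form of (4).

**Lemma A.2.** *Let $\Theta\subset\mathbb R^D$ be bounded and convex with nonempty interior. Let $a_1,\dots,a_{n+1}$ be i.i.d. random affine functions that are almost surely positive on its interior. Let $\hat\theta$ be the mean of the density on $\Theta$ proportional to $\prod_{i\le n}a_i$. Then for every $\theta^\circ\in\Theta$,*
$$\mathbb E\,\frac{a_{n+1}(\theta^\circ)}{a_{n+1}(\hat\theta)}\le1+\frac D{n+1}.$$

*Proof.* Put $N=n+1$, $I=\int_\Theta\prod_{j\le N}a_j$ and $I_i=\int_\Theta\prod_{j\ne i}a_j$. Let $\hat\theta_i$ be the mean of the density $\prod_{j\neq i}a_j/I_i$. Since $a_i$ is affine, $a_i(\hat\theta_i)=I/I_i$.

For $0\le t<1$, the set $(1-t)\Theta+t\theta^\circ$ lies in $\Theta$. Restrict the integral $I$ to this set and change variables. Then expand the product and discard the terms containing two or more factors $a_j(\theta^\circ)$, which are nonnegative:
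$$
I\ge(1-t)^D\int_\Theta\prod_{j\le N}\big[(1-t)a_j(\theta)+ta_j(\theta^\circ)\big]\,\mathrm d\theta
\ge(1-t)^{D+N}\Big[I+\frac t{1-t}\sum_ia_i(\theta^\circ)I_i\Big].
$$
The last expression equals $I$ at $t=0$, so its derivative there is at most zero. That is,
$$\sum_{i=1}^N\frac{a_i(\theta^\circ)}{a_i(\hat\theta_i)}=\frac1I\sum_{i=1}^N a_i(\theta^\circ)I_i\le N+D .$$
The $N$ summands on the left have the same distribution, and $\hat\theta_N=\hat\theta$. Take expectations and divide by $N$. ∎

### A.2 Proof of Theorem 4.1

Let $v=1-\min\{u,1/u\}$. Then $|\log u|=\psi(u)+v$ and $\psi(u)\ge v^2/2$, so $|\log u|\le\psi(u)+\sqrt{2\psi(u)}$. Together with (6) and Jensen's inequality, this gives (2).

For (3), fix $S\in K$ and $0<t\le1/2$. Comparing $F_{sw}$ with $(1-t)F_{sw}+tS$ gives
$$\big\langle F_w\,t^{-1}\log\big(1+t(S/F_{sw}-1)\big)\big\rangle\le0.$$
The integrand is at least $-(2\log2)F_w$. By concavity, it increases to $F_w(S/F_{sw}-1)$ as $t\downarrow0$. Monotone convergence gives (4), and Lemma A.1 with $\rho=0$ gives (3).

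We also verify the remark. For $L\ge0$, $\varphi(e^L)-\varphi(e^{-L})=2(\sinh L-L)\ge0$. Hence $\psi(u)\le\min\{\varphi(u),\varphi(1/u),|\log u|\}$. Under a floor, $F^\star\le\min\{F,F_w\}/\gamma$, which gives the upper bounds on $m$. For binary labels, $v=|F-F_w|/\max\{F,F_w\}\ge|F-F_w|$, and $|F-F_w|$ is the same for both labels. ∎

### A.3 Proof of Theorem 4.2

**Part (a).** Choose affinely independent $G_0,\dots,G_D\in V$. Put $F_\theta=G_0+\sum_j\theta_j(G_j-G_0)$ and $\Theta=\{\theta:F_\theta\in K\}$. This set is convex with nonempty interior. It is bounded because $\theta\mapsto\langle|F_\theta-G_0|\rangle$ is a norm and is at most $2$ on $\Theta$. (If $D=0$, it is a point and the bound (10) below is trivial.)

Outside one null set of pairs $(x,y)$, we have $F_\theta(x,y)>0$ for all rational interior $\theta$. By convexity this holds for all interior $\theta$. So Lemma A.2 applies to $a_i(\theta)=F_\theta(x_i,y_i)$, where $(x_{n+1},y_{n+1})$ is an independent extra pair. Here $F_{\hat\theta}=\hat F$. Integrating out the extra pair gives
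$$\mathbb EZ_S(\hat F)\le1+\frac D{n+1}\qquad\text{for all }S\in K.\tag{10}$$
Apply Lemma A.1(i).

**Part (b).** Let $F_1,\dots,F_J$ be the independent block students. The bound (10) is also valid for an empty block. By the AM–GM and Hölder inequalities,
$$Z_S(\bar F)\le\Big\langle\prod_j(SF_w/F_j)^{1/J}\Big\rangle\le\prod_jZ_S(F_j)^{1/J}.$$
Since $\lfloor n/J\rfloor+1\ge n/J$, independence and (10) give $\mathbb EZ_S(\bar F)^J\le(1+DJ/n)^J$. By Markov's inequality, with probability at least $1-\delta$,
$$\log Z_S(\bar F)\le\frac{DJ}n+\frac{\log(1/\delta)}J\le r.$$
Apply Lemma A.1(ii). ∎

### A.4 Proof of Theorem 4.3

**Part (a).** Theorem 4.2 gives $R_n\le D/(n+1)$, and taking $F_w=F^\star$ gives $R_n\ge0$. It remains to show that $\liminf nR_n\ge p$ for every integer $1\le p\le D$.

*The first step: a family of teachers.* Take affinely independent $G_0,\dots,G_p\in V$, with average $Q_0$. The bounded functions $G_j/Q_0-1$ span a $p$-dimensional space. Choose a basis $g=(g_1,\dots,g_p)$ of it with $\langle Q_0gg^\top\rangle=I_p$. Note that $\sum_yQ_0g=0$ for each $x$.

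Put $Q_\theta=Q_0(1+\theta\cdot g)$ for $\theta\in C=[-\rho,\rho]^p$, so that $\langle Q_\theta g\rangle=\theta$. Fix $\eta\in(0,1)$. For small $\rho$, we have $|\theta\cdot g|\le\eta$ and $Q_\theta\in\operatorname{conv}\{G_j\}$. In particular, each $d(G_j,Q_\theta)$ is finite.

Let the teacher be $Q_\theta$. The law of $\hat F$ does not depend on $F^\star$, and the loss $\langle F^\star(\log u+\psi(u))\rangle$ is affine in $F^\star$. Its largest expectation over $F^\star\in\{G_j\}$ is therefore at least its expectation at $F^\star=Q_\theta$. Thus it suffices to bound from below the expectation of
$$L_\theta=\langle Q_\theta\,\chi(\hat F/Q_\theta)\rangle,\qquad\chi=\varphi+\psi .$$

*The second step: reduction to squared error.* We have $\chi(t)/(t-1)^2\to1$ as $t\to1$. Outside any neighborhood of $1$, the ratio $\chi(t)/|t-1|\ge\varphi(t)/|t-1|$ is bounded away from zero. Hence there is $v_0>0$ such that
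$$\chi(t)\ge v(t-1)-(1+\eta)v^2/4\qquad\text{for all }t>0,\ |v|\le v_0.$$
Let $T=\langle\hat Fg\rangle$, let $T'$ be its Euclidean projection onto $C$, and put $a=2(T'-\theta)/(1+\eta)^2$. For $\rho$ small enough, independently of $n$, we have $|a\cdot g|\le v_0$. Taking $v=a\cdot g$ and using $(T'-\theta)\cdot(T-\theta)\ge|T'-\theta|^2$ gives
$$L_\theta\ge a\cdot(T-\theta)-\frac{(1+\eta)^2}4|a|^2\ge\frac{|T'-\theta|^2}{(1+\eta)^2}.$$

*The final step.* Give the coordinates of $\theta$ independent priors with density $\rho^{-1}\cos^2(\pi\theta_j/2\rho)$, whose Fisher information is $\pi^2/\rho^2$. One observation has information $\langle Q_0g_j^2/(1+\theta\cdot g)\rangle\le1/(1-\eta)$ about $\theta_j$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error of any estimator is at least the reciprocal of the mean sample information plus the prior information. Apply it to each coordinate, conditionally on the others and on the learner's random seed:
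$$R_n\ge\frac{p}{(1+\eta)^2\,\big(n/(1-\eta)+\pi^2/\rho^2\big)} .$$
Multiply by $n$, let $n\to\infty$, and then let $\eta\to0$. If $m$ is deleted, the same argument with $\chi=2\varphi$ bounds twice the loss, which gives $D/2$.

**Part (b).** Let $q_0$ be uniform. Some coordinate of $\hat F$ is always at most $1/k$. So for some label $j$, the event $A=\{\hat F(j)\le1/k\}$ has probability at least $1/k$ under the teacher $q_0$.

Let $F^\star$ be the point mass at $j$, for which $\varepsilon=0$. Put $\ell=\log(1/\delta)$, $t=\sqrt{\ell/(5nD)}\le1/2$ and $F_w=q=(1-t)q_0+tF^\star$. Then
$$\chi^2(q_0\|q)=\sum_y\frac{(q_0(y)-q(y))^2}{q(y)}\le\frac{t^2D}{1-t}\le\frac{2\ell}{5n}.$$
By Cauchy–Schwarz, $\mathbb P_{q_0}(A)^2\le\mathbb P_q(A)\,(1+\chi^2(q_0\|q))^n$. Therefore $\mathbb P_q(A)\ge k^{-2}\delta^{2/5}\ge\delta^{9/10}>\delta$.

On $A$, the excess error is $\log(q(j)/\hat F(j))\ge\log(1+s)$, where $s=tD=\sqrt{D\ell/(5n)}\le1/\sqrt5$. Finally, $\log(1+s)\ge s(1-s/2)\ge\frac13\sqrt{D\ell/n}$. ∎

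### A.5 Proof of Theorem 4.4

For $S\in K$, put $z_t(S)=\eta S(x_t,y_t)/F_t(x_t,y_t)\in(0,1)$. For $f>\eta$ and $g\in[0,1]$, convexity in $g$ gives
$$\frac1{1-\eta g/f}\le1+\frac{\eta g}{f-\eta}.$$
Take $f=F_t(x_t,y_t)$ and $g=G_j(x_t,y_t)$. The $w_t$-weighted mean of these values of $g$ is $(f-\eta)/(1-k\eta)$. So the total weight grows by a factor of at most $1+\eta/(1-k\eta)$ in each round. Since each weight is at most the total,
$$-\sum_{t\le n}\log(1-z_t(S))\le\log M+\frac{n\eta}{1-k\eta}\tag{11}$$
for $S=G_j$. By convexity, (11) holds for all $S\in K$.

Given the past, $1-z_t(S)$ has mean $1-\eta Z_S(F_t)\le e^{-\eta Z_S(F_t)}$. Hence $\prod_t(1-z_t(S))e^{\eta Z_S(F_t)}$ has mean at most $1$. By Markov's inequality, (11) and convexity of $Z_S$, with probability at least $1-\delta$,
$$Z_S(\bar F)\le\frac1n\sum_tZ_S(F_t)\le\frac1{1-k\eta}+\frac{\log(M/\delta)}{\eta n}=(1+r)^2.$$
Apply Lemma A.1(ii). ∎

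### A.6 Proof of Proposition 4.5

**Part (a).** Let $x=(a,b)$ be a pair of uniform signs with $\mathbb E[ab]=t$, and let $y\in\{\pm1\}$. Put
$$F^\star=\frac{1+yb/2}2,\qquad F_w=\frac{1+tya/2}2,\qquad V=\Big\{\frac{1+\theta yb}2:|\theta|<1\Big\}.$$
Since $\mathbb E[b\mid a]=ta$, the teacher is calibrated. Under weak labels, $yb$ has mean $t^2/2$, so $F_{sw}$ has $\theta=t^2/2$. Its prediction determines $b$, which gives $\mathrm{MCE}(F_{sw})=\langle|F_{sw}-F^\star|\rangle=(1-t^2)/2$. Comparing with $\theta=0$ and bounding KL by $\chi^2$ gives $d(F_w,F_{sw})\le t^2/4$.

**Part (b).** By conditional Jensen and the Bretagnolle–Huber inequality,
$$\mathrm{MCE}(F)\le\langle|F-F^\star|\rangle\le2\sqrt{1-e^{-d(F^\star,F)}}.$$
The last expression is concave and increasing in $d(F^\star,F)$. Apply Jensen's inequality, Theorem 4.2(a) and $\Gamma\ge-\varepsilon$. ∎

### A.7 Proof of Theorem 5.1

Let $\alpha=(1-c)/(1+c)$ and
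$$
h(u)=u-1-\frac{3c}2\,\frac{(u-1)^2}{1+2u}=\Big(1-\frac{3c}4\Big)u+\frac{27c}4\,\frac u{1+2u}-1-\frac{3c}2 .
$$

*The first step: $h(u)\ge(u^\alpha-1)/\alpha$.* For $\alpha=0$ the right side means $\log u$. Put $\zeta(u)=u-1-(u^\alpha-1)/\alpha$, $\beta=(2-\alpha)/3$ and
$$E(u)=(1-\beta+\beta u)\zeta(u)-\tfrac{1-\alpha}2(u-1)^2.$$
Then $E(1)=E'(1)=E''(1)=0$, and
$$E'''(u)=(1-\alpha)(2-\alpha)(1-\beta)\,u^{\alpha-3}(u-1).$$
So $E''\ge0$, and hence $E\ge0$. Since $1-\beta+\beta u\le(1+\alpha)(1+2u)/3$ and $(1-\alpha)/(1+\alpha)=c$, we get $\zeta(u)\ge\frac{3c}2(u-1)^2/(1+2u)$. This is the claim.

*The second step: transfer to the ground truth.* Let $c<1$. Apply (7) with $g=u^\alpha$, then $\log z\le z-1$, then the first step. Since $\langle Fh(u)\rangle=-c\Delta(F,F_w)$,
$$
\langle F^\star\log u\rangle\le\frac{d(F^\star,S)}\alpha+\langle Sh(u)\rangle=\frac{d(F^\star,S)}\alpha-c\Delta(F,F_w)+\langle(S-F)h(u)\rangle .\tag{12}
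$$
If $c=1$ and $S=F^\star$, then (12) holds without the term $d(F^\star,S)/\alpha$, because $\log u\le h(u)$.

*The final step: sampling.* For fixed models $S,F$ and a fresh triple $(x,y,\tau)$,
$$
\mathbb E\Big[\frac{S+\tau F_w}{F+\tau F_w}(x,y)\Big]-1=\mathbb E_\tau\Big\langle(S-F)\frac u{1+\tau u}\Big\rangle=\frac{\langle(S-F)h(u)\rangle}{1+6c}.
$$
The last equality uses the second formula for $h$ and $\langle S-F\rangle=0$. Lemma A.2 with $a_i(\theta)=F_\theta(x_i,y_i)+\tau_iF_w(x_i,y_i)$ therefore gives
$$\mathbb E\big\langle(S-\hat F_c)\,h(F_w/\hat F_c)\big\rangle\le\frac{(1+6c)D}{n+1}.$$
Substitute this into (12), use (6), and take the infimum over $S\in K$. ∎

### A.8 Proof of Theorem 5.2

**Part (a).** We use a standard leave-one-out stability argument. For $F,S\in K$, Pinsker's inequality gives
$$
d(F^\star,F)+d(F,F_w)-d(F^\star,F_w)=\langle(F^\star-F)\log u\rangle\le B\sqrt{2d(F^\star,S)}+\langle(S-F)\log u\rangle.\tag{13}
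$$
Draw $n+1$ inputs and write $F_\theta(x_j,\cdot)=G_0(x_j,\cdot)+A_j\theta$, as in A.3. Let $\ell_j(\theta)=\mathrm{KL}(F_\theta(x_j,\cdot)\|F_w(x_j,\cdot))$. Let $\theta$ minimize $\sum_j\ell_j$ and let $\theta_i$ minimize $\sum_{j\ne i}\ell_j$, with ties broken by a fixed measurable rule. Put $\xi_i=\theta_i-\theta$.

For $p,q\in(0,1]$ we have $(p-q)\log(p/q)\ge(p-q)^2$. This and the two optimality conditions give
$$
\sum_j\|A_j\xi_i\|_2^2\le\sum_j\big(\nabla\ell_j(\theta_i)-\nabla\ell_j(\theta)\big)\cdot\xi_i\le\nabla\ell_i(\theta_i)\cdot\xi_i\le B\sqrt k\,\|A_i\xi_i\|_2 .
$$
Let $s_i=\operatorname{tr}\big(A_i(\sum_jA_j^\top A_j)^+A_i^\top\big)$. Then $\sum_is_i\le D$ and $\|A_i\xi\|_2^2\le s_i\sum_j\|A_j\xi\|_2^2$ for every $\xi$. Hence $\|A_i\xi_i\|_1\le\sqrt k\,\|A_i\xi_i\|_2\le kBs_i$.

Let $r_i(F)=\sum_y[(S-F)\log(F_w/F)](x_i,y)$. Optimality of $\theta$ gives $\sum_ir_i(F_\theta)\le0$. Each partial derivative of $r_i$ in $F(x_i,y)$ is at most $B+1/\gamma\le2/\gamma$ in absolute value. Therefore
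$$\sum_ir_i(F_{\theta_i})\le\frac{2kBD}\gamma.$$
Each of the $n+1$ summands has expectation $\mathbb E\langle(S-\hat F_{sw})\log(F_w/\hat F_{sw})\rangle$. Substitute into (13) and take the infimum over $S$.

**Part (b).** Give each of the inputs $1,\dots,D$ probability $1/(n+1)$, and give input $0$ the rest. Let $V$ consist of the binary models with floor $\gamma$ that are uniform at $0$. Choose $F^\star(j,\cdot)=F_w(j,\cdot)$ independently and uniformly from $\{(\gamma,1-\gamma),(1-\gamma,\gamma)\}$ for $j\ge1$.

Input $j$ is unseen with probability $(1-\frac1{n+1})^n\ge1/e$. On that event, the prediction $f=\hat F(j,\cdot)$ is independent of $q=F_w(j,\cdot)$. Averaging over $q$,
$$
\mathbb E_q\mathrm{KL}(q\|f)=-H(\gamma)-\tfrac12\log(f_1f_2)\ge\log2-H(\gamma),
$$
$$
\mathbb E_q\mathrm{KL}(f\|q)=-H(f_1)-\tfrac12\log\big(\gamma(1-\gamma)\big)\ge\tfrac12\log\tfrac1{4\gamma}.
$$
Sum over $j$ with weights $1/(n+1)$. Each supremum is at least the corresponding average over teachers. ∎
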